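# A Necessary and Sufficient Condition for a Stationary Policy of Nature in Monotone Robust Treatment Models

Claude

*Autonomous unpublished manuscript*

Robust Markov decision processes for medical treatment are usually solved by letting nature choose a new transition probability matrix (TPM) in every epoch, although the unknown TPM is often fixed. Zhang, Steimle, and Denton showed that the two formulations agree for interval uncertainty sets whose worst-case TPM has an increasing failure rate (IFR). We replace this sufficient condition by an exact one. We consider finite-horizon models with an action-independent health TPM, nonnegative monotone rewards, and monotone risks. For any compact uncertainty set, any partial order on the health states, and any horizon of at least three epochs, we characterize when nature has a stationary optimal policy in all such models. Under an accessibility assumption, the same condition characterizes equality of the time-invariant and time-varying values. For almost every interval model on totally ordered states, stationarity at all horizons is equivalent to a single matrix identity and is decided by an algorithm. For general interval models it is undecidable, even with 36 health states. We also bound the gap between the two values of an interval model in terms of the IFR violation, with an asymptotically sharp constant.

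*Key words:* robust Markov decision process; medical decision making; time-invariant uncertainty; increasing failure rate; invariant cones

## 1. Introduction

Treatment for a chronic disease is chosen repeatedly as a patient's health changes. Markov decision process (MDP) models of these choices depend on an estimated transition probability matrix (TPM). A robust MDP guards against estimation error by letting an adversary, called nature, select the TPM from an uncertainty set.

When nature may revise its selection in every epoch, the model can be solved by robust dynamic programming (Iyengar 2005, Nilim and El Ghaoui 2005). Estimation error is better described by a *time-invariant* model, in which nature selects once, but that model has no such recursion in general. Zhang et al. (2017, Proposition 3) proved that the two coincide in their robust MDP treatment model (RMDP-TM) under three assumptions. Rewards and risks are monotone in the health state, the uncertainty set is a fixed interval model, and its worst-case TPM has the increasing failure rate (IFR) property. They report that the last assumption fails in their diabetes study. Their result also leaves out budgeted and nonrectangular sets.

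Other work does not settle when the two models coincide. Bäuerle and Glauner (2022) show that a stochastically maximal disturbance law is optimal for nature in monotone models, which is again a sufficient condition. Grand-Clément et al. (2024) characterize the uncertainty sets compatible with dynamic programming in discounted infinite-horizon problems. Every rectangular set meets their condition, whereas a rectangular set may force nature to vary over a finite horizon. Li and Zhou (2026) represent time-invariant problems by a dynamic program over distributions on the unknown parameter, rather than by an MDP on the original states.

This article makes four contributions.

1. We give a necessary and sufficient condition on a compact uncertainty set for nature to be stationary in every monotone model of a given horizon $T\ge3$ (Proposition 1). Rectangularity, convexity, and a total order are not required. The condition holds on an open set of interval models that violate IFR.
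2. For almost every interval model, we show that stationarity at all horizons is equivalent to one finite certificate, and we give an algorithm that decides it (Proposition 2).
3. We prove that the exceptional models cannot be avoided, because the question is undecidable in general (Proposition 3).
4. We bound the gap between the two values of an interval model by the IFR violation, with an asymptotically sharp constant (Proposition 4).

Several tools are borrowed. The matrix form of stochastic monotonicity appears in Keilson and Kester (1977), and the corresponding test for invariant polyhedra in Bitsoris (1988). Smith and McCardle (2002) propagate cone properties through dynamic programs. Our Lemma 2 is a finite version of the description by Choquet and Deny (1957) of cones closed under maxima; see also Yang and Yang (2026). Approximating a strictly invariant set by a polyhedron is an idea from control theory (Blanchini 1994).

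Section 2 sets up the model. Section 3 states the results, Section 4 applies them, and Section 5 concludes.

## 2. Model Formulation

We use the RMDP-TM of Zhang et al. (2017) in condensed notation.

**Time horizon.** The epochs are $t=1,\dots,T$, and decisions are made at $t<T$.

**States.** The health states $\mathcal L=\{1,\dots,n\}$, $n\ge2$, carry a partial order, where $i\preceq j$ means that $i$ is at least as healthy as $j$. At epoch $t$ there is also a treatment state $m$ in a finite set $\mathcal M_t$. An absorbing state has value zero.

**Actions.** An action $a$ from a finite set $\mathcal A_t$ changes the treatment state to $\tau_t(m,a)\in\mathcal M_{t+1}$.

**Rewards.** The immediate rewards are $r_t(i,m,a)$, and the terminal rewards are $r_T(i,m)$.

**Probabilities.** The number $s_t(i,m,a)\in[0,1]$ is the discount factor times the probability of avoiding absorption. Given no absorption, the health state moves according to a TPM $Q$ from a nonempty compact set $\mathcal Q$ of stochastic matrices. The set $\mathcal Q$ is *rectangular* if its rows can be chosen independently.

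Functions on $\mathcal L$ are column vectors. We write $Q_i$ for row $i$ of $Q$, $e_i$ for a unit row vector, and $\mathbf 1_D$ for the indicator of $D$. The cone of nonincreasing functions is
$$\mathcal N=\{f: f(i)\ge f(j)\text{ whenever }i\preceq j\}.$$
A set $D$ is a *down-set* if $\mathbf 1_D\in\mathcal N$.

A model is *monotone* if all rewards and all $s_t$ are nonnegative and nonincreasing in the health state. These are Conditions (III) and (IV) of Zhang et al., with the nonnegativity used in their proof made explicit.

**Remark 1.** Zhang et al. record treatment states as binary vectors of initiated medications. Restricting to that format does not change our characterization. To encode a model above, introduce one medication for each pair $(t,m)$ and each pair $(t,a)$. Represent action $a$ in state $m$ by initiating $(t,a)$ and $(t+1,\tau_t(m,a))$. Give all other state-action combinations zero reward and certain absorption.

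### 2.1. Time-varying and time-invariant formulations

Let $(\Phi f)(i)=\min_{Q\in\mathcal Q}Q_if$. The time-varying value is given by $v_T=r_T$ and
$$v_t(i,m)=\max_{a\in\mathcal A_t}\Big\{r_t(i,m,a)+s_t(i,m,a)\,\big(\Phi v_{t+1}(\cdot,\tau_t(m,a))\big)(i)\Big\}.\tag{1}$$
Replacing $\Phi$ by a stochastic matrix $P$ gives the ordinary MDP value $v^P_t$.

Let $J(\pi,Q)$ be the expected total discounted reward of a deterministic Markov policy $\pi$ when $Q$ is used throughout, starting from health distribution $\mu$ and treatment state $m$. The time-invariant value is $V^{\rm TI}(\mu,m)=\max_\pi\min_{Q\in\mathcal Q}J(\pi,Q)$. For every $P\in\mathcal Q$,
$$\mu v_1(\cdot,m)\le V^{\rm TI}(\mu,m)\le\mu v_1^P(\cdot,m).\tag{2}$$
A policy attaining the maxima in (1) guarantees the lower bound, and nature enforces the upper bound by choosing $P$. Both bounds persist if randomized, history-dependent policies are allowed.

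**DEFINITION 1.** A matrix $P\in\mathcal Q$ is a *stationary optimal policy of nature* for a model if its rows attain all the minima in (1). The set $\mathcal Q$ is *$T$-stationary* if every monotone model with horizon $T$ has such a matrix, possibly depending on the model.

For such a matrix, $v=v^P$ and equality holds in (2). Backward induction with $P$ then solves the time-invariant problem.

### 2.2. Interval uncertainty sets

An *interval model* has the usual order on $\mathcal L$ and consists of all stochastic matrices with $\underline q_{ij}\le Q_{ij}\le\overline q_{ij}$, where the bounds lie in $[0,1]$. Its *nonincreasing worst-case (NIWC) TPM* $P$ is built row by row. One starts at the lower bounds and raises entries $n,n-1,\dots$ in turn toward their upper bounds until the row sums to one.

Call $e_j-e_k$, $j\ne k$, an *exchange vector* if some row $i$ has $P_{ij}<\overline q_{ij}$ and $P_{ik}>\underline q_{ik}$. Let $E$ be the set of these vectors. The construction of $P$ forces $j<k$. Moreover,
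$$\operatorname{cone}\{Q_i-P_i:Q\in\mathcal Q,\ i\in\mathcal L\}=\operatorname{cone}(E).\tag{3}$$
Indeed, each exchange is a feasible direction in some row, and $Q_i-P_i$ decomposes into transfers from its negative entries to its positive entries. In particular, $Pf=\Phi f$ for $f\in\mathcal N$.

## 3. Analysis and Algorithm

This section states the results and outlines the arguments. Appendix A contains the full proofs.

IFR ensures that the value of a state is at most the value of each healthier state. The exact condition compares a state with averages of healthier states.

**DEFINITION 2.** A *comparison at $x\in\mathcal L$* is a row vector
$$\gamma=\sum_{y\prec x}c_y(e_y-e_x),\qquad c_y\ge0.$$
A *comparison matrix* $G$ has finitely many rows, each a comparison at some state. The nonnegative combinations of its rows form $\operatorname{cone}(G)$.

**PROPOSITION 1.** *Let $\mathcal Q$ be nonempty and compact, and let $T\ge3$. The following are equivalent.*

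*(a) $\mathcal Q$ is $T$-stationary.*

*(b) There are $P\in\mathcal Q$, comparison matrices $G_1,\dots,G_{T-1}$, and entrywise nonnegative matrices $H_1,\dots,H_{T-2}$ such that*
$$Q_i-P_i\in\operatorname{cone}(G_1)\quad(Q\in\mathcal Q,\ i\in\mathcal L),\qquad G_tP=H_tG_{t+1}\quad(1\le t\le T-2).$$

*The matrix $P$ in (b) is unique, and it is a stationary optimal policy of nature in every monotone model with horizon $T$.*

*If no matrix in $\mathcal Q$ has a zero column and $\mu$ is a fixed distribution of full support, then (a) is also equivalent to:*

*(c) $V^{\rm TI}(\mu,m)=\mu v_1(\cdot,m)$ for all $m$ in every monotone model with horizon $T$.*

*If $\mathcal Q$ is rectangular and all its matrices have positive diagonals, then (a) is also equivalent to:*

*(d) $V^{\rm TI}(e_i,m)=v_1(i,m)$ for all $i,m$ in every monotone model with horizon $T$.*

The proof identifies, up to constants, all value functions that monotone models can produce under $P$. They form a polyhedral cone defined by comparisons. For necessity, a small late reward forces nature to select $P$, and the earlier decisions then expose any failure of (b).

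To recover the result of Zhang et al., let $\Delta$ have rows $e_i-e_{i+1}$. A row vector belongs to $\operatorname{cone}(\Delta)$ exactly when its partial sums are nonnegative and its total is zero. Thus $P$ is IFR exactly when $\Delta P=H\Delta$ for some $H\ge0$. Their condition is the case $G_1=\dots=G_{T-1}=\Delta$.

IFR is a single condition that covers all horizons. Its natural extension for an interval model asks for one comparison matrix $G$ with
$$E\subseteq\operatorname{cone}(G),\qquad GP=HG\ \text{ for some }H\ge0.\tag{4}$$
For a given $G$, this is checked by linear programming. The next result shows that (4) is almost always necessary.

**Algorithm 1** Testing a rational interval model at all horizons

> Compute $P$ and $E$. Enumerate the rational comparison matrices as $G^{[3]},G^{[4]},\dots$
>
> **for** $T=3,4,\dots$ **do**
>
> &emsp;**if** $\mathcal Q$ is not $T$-stationary, **return** "no" and $T$
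>
> &emsp;**if** $G^{[T]}$ satisfies (4), **return** "yes" and $G^{[T]}$
>
> **end for**

**PROPOSITION 2.** *Consider interval models with $n$ states and NIWC TPM $P$.*

*(a) For rational bounds and $T\ge3$, $T$-stationarity can be decided by linear programs with $n^{O(T)}$ variables and constraints.*

*(b) Condition (4) implies $T$-stationarity for all $T$, and any answer of Algorithm 1 is correct.*

*(c) There is a closed set $\mathcal Z$ of Lebesgue measure zero among the $n\times n$ stochastic matrices with the following property. If $P\notin\mathcal Z$, then $\mathcal Q$ is $T$-stationary for all $T$ if and only if some comparison matrix satisfies (4). If in addition the bounds are rational, Algorithm 1 terminates. The bounds $(\underline q,\overline q)$ for which $P\in\mathcal Z$ also form a null set.*

The idea of (c) is that moving $P$ toward a suitable matrix makes an invariant cone strictly invariant, so that finitely many of its inequalities suffice. The exceptional set cannot be dropped.

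**PROPOSITION 3.** *Consider rational interval models with only two uncertain entries, both in one row.*

*(a) Whether $\mathcal Q$ is $T$-stationary for all $T$ is undecidable, even for $n=36$.*

*(b) Deciding $T$-stationarity is coNP-hard when $n$ and $T$ are part of the input, with $T$ in unary.*

*(c) Some such model is $T$-stationary for all $T$, although no comparison matrix satisfies (4).*

The proof encodes the words read by a probabilistic automaton as comparisons. The matrices constructed have no zero columns, so (a) and (b) apply equally to the equality of values in Proposition 1(c).

Finally, we bound the loss when stationarity fails. Define the IFR violation of $P$ as
$$\varepsilon=\max\{(P_j-P_i)\mathbf 1_D:\ i\preceq j,\ D\text{ a down-set}\}\in[0,1].$$
Zhang et al. report the same quantity restricted to adjacent rows.

**PROPOSITION 4.** *Suppose that $P\in\mathcal Q$ satisfies $Pf=\Phi f$ on $\mathcal N$, as the NIWC TPM of an interval model does. In a monotone model with $T\ge2$, let $R=\max_{t,i,m}v^P_t(i,m)$. Then*
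$$0\le V^{\rm TI}(\mu,m)-\mu v_1(\cdot,m)\le\mu\big(v_1^P-v_1\big)(\cdot,m)\le R\big(1-(1-\varepsilon)^{T-2}\big).\tag{5}$$
*For every $\varepsilon\in(0,1]$ there are four-state interval instances in which the first difference is at least $1-O(T^{-1/2})$ times the last expression, uniformly in $\varepsilon$.*

A policy computed from (1) is therefore within this amount of optimal for the time-invariant problem. The bound is useful when $\varepsilon T$ is small.

## 4. Examples: Uncertainty Sets Beyond the IFR Interval Model

### 4.1. An open set of interval models without IFR

Let
$$P=\begin{pmatrix}.6&.3&.1\\.2&.2&.6\\.3&.3&.4\end{pmatrix},\qquad G=\begin{pmatrix}1&-1&0\\1&1&-2\end{pmatrix},\qquad H=\begin{pmatrix}.15&.25\\.15&.05\end{pmatrix}.$$
Use the intervals $[P_{i1}-.1,\,P_{i1}+.1]$ in column 1 and $[P_{ij}-.05,\,P_{ij}]$ in columns 2 and 3. Then $P$ is the NIWC TPM, $E=\{e_1-e_2,\,e_1-e_3\}\subseteq\operatorname{cone}(G)$, and $GP=HG$. Nature is therefore stationary in every monotone model.

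The IFR violation is $0.2$. Value functions need not be monotone, since $P(1,1,0)^\top=(.9,.4,.6)^\top$. The conclusion survives all small changes in the bounds, because $E$ stays fixed and the positive matrix $H$ depends continuously on $P$.

Averages are needed for (4) here. A cone that contains $E$ and is generated by differences $e_j-e_k$, $j<k$, is either $\operatorname{cone}(\Delta)$ or $\operatorname{cone}(E)$. The first requires IFR, and the second does not contain $(e_1-e_2)P=(.4,.1,-.5)$.

### 4.2. Interval models with an uncertainty budget

Use the usual order. Let row $i$ range over the distributions $q$ with
$$|q_j-\hat Q_{ij}|\le\delta_j,\qquad \sum_j|q_j-\hat Q_{ij}|/\delta_j\le\Gamma,$$
where $0<\delta_j\le\hat Q_{ij}$.

Suppose first that all $\delta_j$ equal $\delta$. The $k$th partial sum of a row can fall by at most $c_k=\delta\min\{\Gamma/2,k,n-k\}$. The feasible matrix $P_{ik}=\hat Q_{ik}-c_k+c_{k-1}$ attains all these bounds, and it is IFR whenever $\hat Q$ is. In that case Proposition 1 gives stationarity for every budget and horizon.

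Now take $n=3$, $(\delta_1,\delta_2,\delta_3)=(\delta,2\delta,\delta)$, and $\Gamma=1$. Nature can move mass $2\delta/3$ from state 1 to state 2, or from state 2 to state 3. A row that is worst for all of $\mathcal N$ would have to lower $q_1$ and raise $q_3$ by this amount, at a cost of at least $4/3$. By Proposition 1, the set is not $T$-stationary for any $T\ge3$, however small $\delta$ is.

### 4.3. A nonrectangular set

Suppose the true TPM is believed to be IFR. Let $\mathcal Q$ consist of the IFR matrices in an interval model, and assume it is nonempty. Then $\mathcal Q$ is $T$-stationary for all $T$, with no condition on the NIWC TPM.

To see this, use the coordinates $F_Q(i,k)=\sum_{j\le k}Q_{ij}$, with $F_Q(i,0)=0$ and $F_Q(i,n)=1$. Every other constraint bounds a difference of two coordinates, so feasibility is preserved by entrywise minima (cf. Cottle and Veinott 1972). The minimizer $P$ of the linear function $\sum_{i,k}F_Q(i,k)$ therefore has entrywise least $F_P$. Hence $Q_i-P_i\in\operatorname{cone}(\Delta)$ for all $Q\in\mathcal Q$. Since $P$ is IFR, Proposition 1(b) holds.

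## 5. Conclusions

We characterized the uncertainty sets for which nature is stationary in all monotone treatment models of a given horizon $T\ge3$. IFR corresponds to one choice of comparison matrix. For almost every interval model, allowing other choices accounts for every case of stationarity at all horizons.

The characterization concerns all monotone models at once, so a particular model may have a stationary policy of nature when its uncertainty set fails the condition. Also, Proposition 2(c) gives no guarantee within lower-dimensional families, such as TPMs with prescribed zeros. These families, and health transitions that depend on the action, remain to be studied.

## Appendix

## A. Proofs of the Propositions

For a cone $K$ of functions, let $K^*=\{\gamma:\gamma f\ge0\text{ for all }f\in K\}$. Maxima and products of functions are pointwise.

**LEMMA 1.** *Let $\gamma$ be a comparison. The cone $\{f:\gamma f\ge0\}$ contains $\mathcal N$ and is closed under maxima. If it contains $f\ge0$, then it contains $sf$ for every nonnegative $s\in\mathcal N$.*

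*Proof.* Write $\gamma f=\sum_{y\prec x}c_y(f(y)-f(x))$, which is nonnegative on $\mathcal N$. If $f(x)\ge f'(x)$, then $\gamma\max(f,f')\ge\gamma f$. If $f\ge0$, then $s(y)f(y)\ge s(x)f(y)$ for $y\prec x$, so $\gamma(sf)\ge s(x)\gamma f$. $\square$

For a convex cone $W\supseteq\mathcal N$, define
$$\widehat W=\{f:\gamma f\ge0\text{ for every comparison }\gamma\in W^*\}.$$

**LEMMA 2.** *The cone $\widehat W$ is the closure of $\{\max_{x\in\mathcal L}w_x:w_x\in W\}$. If $W$ is polyhedral, no closure is needed, and $\widehat W=\{f:Gf\ge0\}$ for a comparison matrix $G$.*

*Proof.* By Lemma 1, the closed cone $\widehat W$ contains these maxima. Conversely, fix $f\in\widehat W$ and $x\in\mathcal L$, and let $Z_x=\{z\ge0:z(x)=0\}$.

Any $\gamma\in(W+Z_x)^*$ lies in $W^*$ and has $\gamma(y)\ge0$ for $y\ne x$. Since $\pm\mathbf 1\in W$, its entries sum to zero. Since $\mathbf 1_{\{y:y\preceq x\}}\in W$, its entries outside $\{y:y\preceq x\}$ have nonpositive sum, and so vanish. Thus $\gamma$ is a comparison at $x$, and $\gamma f\ge0$.

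By separation, $f$ lies in the closure of $W+Z_x$. For each $\eta>0$ there is therefore $w_x\in W$ with $w_x\le f+\eta\mathbf 1$ and $w_x(x)\ge f(x)-\eta$. This gives $\|\max_xw_x-f\|_\infty\le\eta$.

If $W$ is polyhedral, then $W+Z_x$ is closed and we may take $\eta=0$. The comparisons at $x$ in $W^*$ then form a polyhedral cone. Collecting generators of these cones over all $x$ gives $G$. $\square$

For a stochastic matrix $P$, define $K_h=K_h(P)$ by
$$K_0=\mathcal N,\qquad K_h=\widehat{W_h},\quad\text{where }W_h=\mathcal N+PK_{h-1}.$$
By induction, these cones increase with $h$, and $K_h=\{f:G^{(h)}f\ge0\}$ for a comparison matrix $G^{(h)}$. Farkas' lemma gives $K_h^*=\operatorname{cone}(G^{(h)})$. Every comparison lies in $K_0^*$, and a comparison lies in $K_h^*$ exactly when it lies in $W_h^*$. Hence, for a comparison $\gamma$ and $h\ge1$,
$$\gamma\in K_h^*\iff\gamma P\in K_{h-1}^*.\tag{6}$$

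**LEMMA 3.** *Let $P$ be a stochastic matrix.*

*(i) In a monotone model with horizon $T$, $v_t^P(\cdot,m)\in K_{T-t}$.*

*(ii) If $P\in\mathcal Q$, $T\ge2$, and $\Phi=P$ on $K_{T-2}$, then $P$ is a stationary optimal policy of nature in every such model.*

*(iii) For each $f\in K_h$ there is a monotone model with horizon $h+1$, $s\equiv1$, and $|\mathcal M_1|=1$ in which $v_1^P-f$ is constant.*

*Proof.* Part (i) follows by backward induction from Lemma 1, the inclusion $PK_{h-1}\subseteq K_h$, and the nonnegativity of values.

For (ii), part (i) places every $v_{t+1}^P(\cdot,m)$ in $K_{T-2}$. Thus $v^P$ solves (1), and $P$ attains its minima.

For (iii) with $h=0$, take $f$ plus a large constant as the terminal reward. For $h\ge1$, Lemma 2 gives $f=\max_x(r_x+Pf_x)$ with $r_x\in\mathcal N$ and $f_x\in K_{h-1}$. By induction, take models for the $f_x$, with disjoint treatment states and action set $\mathcal L$. Raise their terminal rewards so that their values are $f_x+c\mathbf 1$ with a common $c$. Add a first epoch in which action $x$ pays $r_x+c'\mathbf 1$ and leads to model $x$, where $c'$ makes all these rewards nonnegative. The resulting value is $f+(c+c')\mathbf 1$. $\square$

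### Proof of Proposition 1

For a given $P\in\mathcal Q$, the matrices in (b) exist if and only if
$$Q_i-P_i\in K_{T-2}^*\ \text{ for all }Q,i,\qquad\text{that is,}\qquad\Phi=P\text{ on }K_{T-2}.\tag{7}$$
If (b) holds, backward induction with (6) places the rows of $G_t$ in $K_{T-1-t}^*$, which gives (7). If (7) holds, take $G_t=G^{(T-1-t)}$ and apply (6).

Lemma 3(ii) now shows that (b) implies (a), with the same $P$ for all models. This $P$ is unique because it agrees with $\Phi$ on $\mathcal N$, which spans $\mathbb R^n$. By (2), (a) implies (c) and (d). We prove the converses in three steps.

*Step 1. Each of (a), (c), and (d), with its stated assumptions, implies the following property.*

> (S) In every monotone model with horizon $T$, $s\equiv1$, and $|\mathcal M_1|=1$, there is $Q\in\mathcal Q$ such that, for each $t<T$ and $i\in\mathcal L$, some $m'\in\mathcal M_{t+1}$ satisfies $Q_iv_{t+1}(\cdot,m')=(\Phi v_{t+1}(\cdot,m'))(i)$.

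This is immediate from (a). For the other cases, let $\pi$ attain the maxima in (1), and let $(\ell_t,m_t)$ be the state process. Telescoping gives
$$J(\pi,Q)-\mu v_1=\sum_{t<T}\mathbb E^{\pi,Q}\Big[Q_{\ell_t}v_{t+1}(\cdot,m_{t+1})-\big(\Phi v_{t+1}(\cdot,m_{t+1})\big)(\ell_t)\Big].$$
Every bracket is nonnegative. If $V^{\rm TI}=\mu v_1$, then for a minimizer $Q$ of $J(\pi,\cdot)$ all brackets vanish almost surely.

Under (c), $\mu Q^{t-1}$ has full support for all $t$, and (S) follows. Under (d), apply the argument with $\mu=e_i$ to obtain $Q^{(i)}$. Its positive diagonal gives $\Pr(\ell_t=i)>0$ for all $t$, so its row $i$ has the required property. Rectangularity lets us assemble these rows into one matrix.

*Step 2. Under (S), some $P\in\mathcal Q$ agrees with $\Phi$ on $\mathcal N$.*

Take nonnegative $f,f'\in\mathcal N$ and $\eta>0$. Consider the model with one treatment state, one action, $s\equiv1$, rewards $f$ at epoch 2 and $\eta f'$ at epoch 3, and no other rewards. Here $v_3=\eta f'$ and $v_2=f+\eta\Phi f'$. By (S), one matrix minimizes both in every row.

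Letting $\eta\to0$ and using compactness, we obtain $Q\in\mathcal Q$ with $Qf=\Phi f$ and $Qf'=\Phi f'$. Hence $\Phi(f+f')=\Phi f+\Phi f'$.

Let $u=\sum_D\mathbf 1_D$, summed over all down-sets. The case $f=f'=u$ gives $P\in\mathcal Q$ with $Pu=\Phi u$. By additivity,
$$\sum_D(P\mathbf 1_D-\Phi\mathbf 1_D)=0.$$
Each summand is nonnegative, so each vanishes. Every function in $\mathcal N$ is a constant plus a nonnegative combination of the $\mathbf 1_D$. Thus $P=\Phi$ on $\mathcal N$.

We record a consequence. Suppose that a row $Q_j$ attains $(\Phi(f'+\eta u))(j)$ for some $f'\in\mathcal N$ and $\eta>0$. Then
$$(Q_j-P_j)f'+\eta\sum_D(Q_j-P_j)\mathbf 1_D=0.$$
All terms are nonnegative and the $\mathbf 1_D$ span $\mathbb R^n$, so $Q_j=P_j$.

*Step 3. This $P$ satisfies (7).*

Otherwise, let $h$ be the least index for which $\Phi\ne P$ on $K_h$. Then $1\le h\le T-2$, and $(\Phi f)(i)<P_if$ for some $f\in K_h$ and $i\in\mathcal L$. Take the model for $f$ from Lemma 3(iii). By minimality of $h$ and Lemma 3(ii), its robust value is also $f$ plus a constant.

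Place this model on epochs $2,\dots,h+2$. Give the other epochs one treatment state, one action, and zero reward, and keep $s\equiv1$. If $h+2<T$, pay the former terminal reward as the immediate reward of a single action at epoch $h+2$. Finally, add $\eta u$ to every reward at epoch $h+2$.

The last change moves $v_2$ by at most $\eta\|u\|_\infty$. For small $\eta>0$, we therefore still have $(\Phi v_2)(i)<P_iv_2$.

Let $Q$ be given by (S). Every value function at epoch $h+2$ has the form $f'+\eta u$ with $f'\in\mathcal N$. So (S) at $t=h+1$ and Step 2 force $Q=P$. Since $|\mathcal M_2|=1$, (S) at $t=1$ then gives $P_iv_2=(\Phi v_2)(i)$, a contradiction. $\square$

**Remark 2.** Zhang et al. also write the time-varying problem with nature committing to a sequence $(Q_1,\dots,Q_{T-1})$. That value lies between the first two terms of (2). For rectangular $\mathcal Q$, it equals the first term in the models of Steps 2 and 3, because their minimizers can be chosen independently of the treatment state. For rectangular sets, (c) and (d) may therefore be read with either definition.

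### Proof of Proposition 2

By (3), (7), and the uniqueness of $P$, an interval model is $T$-stationary for $T\ge3$ exactly when
$$E\subseteq K_{T-2}(P)^*.\tag{8}$$
By (6), for $h\ge1$ we have $d\in K_h^*$ exactly when $d=\sum_x\gamma_x$, where $\gamma_x$ is a comparison at $x$ and $\gamma_xP\in K_{h-1}^*$. For $h=0$ the last requirement is absent. Unfolding this recursion gives linear constraints indexed by an $n$-ary tree of depth $h+1$, which proves (a). Part (b) follows from (3) and Proposition 1 with all $G_t=G$.

For (c), the case $E=\emptyset$ is settled by $G=0$. Fix any nonempty set $E$ of vectors $e_j-e_k$ with $j<k$, and let
$$\mathcal Y_E=\{P\text{ stochastic}:E\subseteq K_h(P)^*\text{ for all }h\}.$$
By Lemma 3(i) and (iii), $P\in\mathcal Y_E$ exactly when $d\,v_1^P(\cdot,m)\ge0$ for all $d\in E$, all monotone models, and all $m$. These values are continuous in $P$, so $\mathcal Y_E$ is closed.

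*Step 1. Strict certificates.* Let $\Sigma=\{f:\mathbf 1^\top f=0,\ \|f\|_2=1\}$. Call a comparison matrix $G$ *strict for $P$* if its rows include $E$ and
$$\min_{f\in\Sigma}\ \max\Big\{-\min_k(Gf)_k,\ \min_k(GPf)_k\Big\}>0.\tag{9}$$
Equivalently, $GPf>0$ entrywise for every nonconstant $f$ with $Gf\ge0$. By Farkas' lemma, a strict matrix satisfies (4).

The left side of (9) is continuous in $(G,P)$. Hence the set $\mathcal O_E$ of stochastic matrices that have a strict $G$ is relatively open, and $G$ can always be chosen rational. By (6), $\mathcal O_E\subseteq\mathcal Y_E$. We show that the closed set $\mathcal Z_E=\mathcal Y_E\setminus\mathcal O_E$ is null.

*Step 2. A countable cover.* Fix $d=e_j-e_k\in E$. For almost every $P$, the vectors $d,dP,\dots,dP^{n-2}$ form a basis of the row vectors with sum zero. Indeed, the relevant determinant is a polynomial in $P$, and it is nonzero at an $n$-cycle that sends $j$ to $k$.

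For a rational row vector $\psi$ with sum zero, let $\mathcal U_\psi$ be the set of $P$ for which these vectors form a basis in which $\psi$ has strictly positive coordinates. These countably many relatively open sets cover almost every $P$. It suffices to show that each $\mathcal Z_E\cap\mathcal U_\psi$ is null.

Fix $\psi$ and a strictly decreasing function $u$. Choose $\kappa>0$ small enough that
$$S=\tfrac1n\mathbf 1\mathbf 1^\top+\kappa\,u\psi$$
is stochastic.

*Step 3. If $P'\in\mathcal Y_E\cap\mathcal U_\psi$ and $0<\eta\le1$, then $P=(1-\eta)P'+\eta S$ lies in $\mathcal O_E$.*

Let $K$ be the closure of $\bigcup_hK_h(P')$. This convex cone contains $\mathcal N$, is closed under maxima, and satisfies $P'K\subseteq K$ and $E\subseteq K^*$. By Lemma 2, $K=\widehat K$.

Let $f\in K$ be nonconstant. The numbers $d(P')^hf$, $0\le h\le n-2$, are nonnegative and not all zero. Hence $\psi f>0$. Since $u$ is interior to $\mathcal N$,
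$$Pf=(1-\eta)P'f+\tfrac\eta n(\mathbf 1^\top f)\mathbf 1+\eta\kappa(\psi f)u\in\operatorname{int}K.$$

The compact set $B=\{f\in\Sigma:Pf\notin\operatorname{int}K\}$ is therefore disjoint from $K$. Because $K=\widehat K$, each $f\in B$ has $\gamma f<0$ for some comparison $\gamma\in K^*$. By compactness, finitely many such comparisons suffice for all of $B$. Let them, together with $E$, be the rows of $G$.

If $f\in\Sigma$ and $Gf\ge0$, then $f\notin B$, so $Pf\in\operatorname{int}K$. The rows of $G$ are nonzero elements of $K^*$, and thus $GPf>0$. So $G$ is strict for $P$.

*Step 4. Conclusion.* By Step 3, the Borel set $\mathcal Z_E\cap\mathcal U_\psi$ meets each ray from $S$ in at most one point. Integration in polar coordinates on the affine hull of the stochastic matrices shows that it is null.

Let $\mathcal Z$ be the union of the finitely many sets $\mathcal Z_E$. If $P\notin\mathcal Z$, then either (8) fails for some $T$ or a rational $G$ satisfies (4). This proves the equivalence and the termination of Algorithm 1.

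Finally, each row of the NIWC TPM consists of lower bounds before one position and upper bounds after it, with the remaining entry fixed by the row sum. For each of the finitely many choices of these positions, this defines an affine map from the bounds onto the affine hull of the stochastic matrices. Preimages of null sets under such maps are null. $\square$

### Proof of Proposition 3

A probabilistic automaton has a finite state set $U$, rational stochastic matrices $A_1,\dots,A_c$, a rational initial distribution $\alpha$, and an acceptance vector $\varphi\in\{0,1\}^U$. For a word $w=w_1\cdots w_k$, possibly empty, let $A_w=A_{w_1}\cdots A_{w_k}$ and $\operatorname{acc}(w)=\alpha A_w\varphi$. Rote (2025, Theorem 1(a) of the arXiv version) proves that it is undecidable whether some word has $\operatorname{acc}(w)>\theta$, even for $c=4$, $|U|=7$, and $\theta=1/7$.

*Construction.* Order the health states in consecutive blocks
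$$(z,y),\quad(U\times\{1\},x_1),\quad\dots,\quad(U\times\{c\},x_c),\quad(g,b),$$
with $x_\sigma$ last in its block. There are $n=c(|U|+1)+4$ states, which is 36 for Rote's instances.

For a distribution $\beta$ on $U$, let $[\beta]_\sigma$ be its copy on $U\times\{\sigma\}$. Put
$$\omega(p)=(1-p)e_g+pe_b,\qquad\rho(\beta)=\frac1{c+1}\Big(\sum_\sigma[\beta A_\sigma]_\sigma+\omega(\beta\varphi)\Big).$$
The rows without uncertainty are $P_g=e_g$, $P_b=e_b$, and
$$P_y=\rho(\alpha),\qquad P_{(\xi,\sigma)}=\rho(e_\xi)\ \ (\xi\in U),\qquad P_{x_\sigma}=\frac1{c+1}\Big(\sum_{\sigma'}e_{x_{\sigma'}}+\omega(\theta)\Big).$$
In row $z$, the entries at $y$ and $x_1$ lie in $[1/(2n),3/(2n)]$, and all others equal $1/n$. No column can vanish, and the only exchange vector is $\gamma_\emptyset=e_y-e_{x_1}$.

For a word $w$ ending in $\sigma$, let $\gamma_w=[\alpha A_w]_\sigma-e_{x_\sigma}$. Let $\delta=e_g-e_b$. All these vectors are comparisons. Since $\rho$ is affine, for every word $w$,
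$$(c+1)\gamma_wP=\sum_\sigma\gamma_{w\sigma}+(\theta-\operatorname{acc}(w))\delta,\qquad\delta P=\delta.\tag{10}$$
By (6), $\delta\in K_h^*$ for all $h$. Also $-\delta\notin K_h^*$, because $K_h\supseteq\mathcal N$.

*Splitting by blocks.* Suppose that $d\in K_h^*$ sums to zero on every block. We claim that its restriction to each block lies in $K_h^*$.

Write $d$ as a sum of comparisons from $K_h^*$, and let $D$ be a union of initial blocks. Each comparison is nonnegative on $\mathbf 1_D$, and $d\mathbf 1_D=0$, so each vanishes on $\mathbf 1_D$. For a comparison at $x$, take $D$ to be the union of the blocks preceding that of $x$. Its entries on $D$ are nonnegative, so they are zero. Each comparison is thus supported in one block, which proves the claim.

*Reduction.* The terms in (10) lie in distinct blocks. By the claim and (6), for $h\ge1$ we have $\gamma_w\in K_h^*$ exactly when $\operatorname{acc}(w)\le\theta$ and $\gamma_{w\sigma}\in K_{h-1}^*$ for all $\sigma$. Induction and (8) give, for $T\ge3$,
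$$\mathcal Q\text{ is }T\text{-stationary}\iff\operatorname{acc}(w)\le\theta\ \text{ for all words with }|w|\le T-3.$$
This proves (a).

For (b), take a CNF formula with $p$ variables and $q$ clauses. An automaton with $O(pq)$ states can choose a clause uniformly and accept exactly the binary words of length $p$ that satisfy it. With $\theta=1-1/(2q)$ and $T=p+3$, the interval model is $T$-stationary exactly when the formula is unsatisfiable.

For (c), the existence of a real comparison matrix with a given number of rows satisfying (4) is a first-order statement over the reals, and so is decidable (Tarski 1951). If (c) were false, searching over the number of rows in parallel with searching for a failure of (8) would decide the problem in (a). $\square$

### Proof of Proposition 4

Let $d_t=R(1-(1-\varepsilon)^{T-t})$, so that $d_t=d_{t+1}+\varepsilon(R-d_{t+1})$. We show by backward induction that
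$$v_t(i,m)\ge v_t^P(j,m)-d_t\qquad\text{for }i\preceq j.\tag{11}$$
At $t=T$ this is monotonicity of the terminal reward.

For $t<T$, choose an action attaining $v_t^P(j,m)$, and let $m'$ be the next treatment state. Set $f=v_{t+1}^P(\cdot,m')$, $f'=v_{t+1}(\cdot,m')$, and
$$w(y)=\max_{x\succeq y}\big(f(x)-d_{t+1}\big)^+.$$
Then $w\in\mathcal N$ and $0\le w\le R-d_{t+1}$. The induction hypothesis and $f'\ge0$ give $f-d_{t+1}\mathbf 1\le w\le f'$.

The upper level sets of $w$ are down-sets. Integrating over them gives $(P_j-P_i)w\le\varepsilon(R-d_{t+1})$. Therefore
$$(\Phi f')(i)\ge(\Phi w)(i)=P_iw\ge P_jf-d_{t+1}-\varepsilon(R-d_{t+1})=P_jf-d_t.$$
Use the chosen action in state $i$. Since $r_t$ and $s_t$ are nonincreasing, $s_t\le1$, and $\Phi f'\ge0$, inequality (11) follows.

When $i=j$, the term containing $\varepsilon$ is absent. At $t=1$ this gives $v_1\ge v_1^P-d_2$, which together with (2) proves (5).

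For sharpness, let $T\ge5$ and $k=\lceil\sqrt T\rceil$. Take the interval model with rows
$$Q_1=e_2,\qquad Q_2=(1-\varepsilon)e_2+\varepsilon e_4,\qquad Q_3=pe_1+(1-p)e_3,\qquad Q_4=e_4,$$
where $p\in[0,1]$. Its NIWC TPM has $p=0$ and IFR violation $\varepsilon$.

There is one treatment state. The action "continue" has reward zero and $s=1$. The action "stop" has reward $\mathbf 1_{\{1\}}$ and $s=0$, and is available at every decision epoch except $k$. The terminal reward is $\mathbf 1_{\{1,2,3\}}$. This model is monotone, with $R=1$. Start in state 3, and let $\beta=(1-\varepsilon)^{T-k-1}$.

A time-varying nature can make the patient enter state 1 exactly at epoch $k$. Hence $v_1(3)\le\beta$.

Against a fixed $p$, consider the policy that stops in state 1 whenever this is allowed and otherwise continues. It earns 1 unless state 1 is entered at epoch $k$, in which case it earns $\beta$ in expectation. That event has probability $p(1-p)^{k-2}\le1/(k-1)$. Consequently,
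$$V^{\rm TI}(e_3)-v_1(3)\ge\frac{k-2}{k-1}(1-\beta)\ge\frac{k-2}{k-1}\cdot\frac{T-k-1}{T-2}\big(1-(1-\varepsilon)^{T-2}\big).$$
The last step uses concavity of the sequence $1-(1-\varepsilon)^h$. The product of the two fractions is $1-O(T^{-1/2})$ and does not depend on $\varepsilon$. $\square$
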